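# On the Optimal ADMM Step-size for Consensus on Irregular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The step-size that makes the alternating direction method of multipliers compute a network average fastest is known in closed form for regular graphs. We extend this result to arbitrary connected graphs without modifying the algorithm. The optimal step-size and convergence time are expressed through the average degree and one eigenvalue, up to additive errors controlled by a cut measure of irregularity. This measure vanishes on regular graphs, and it is at most one on all trees, grids and planar triangulations, however unequal their degrees. We also determine the exact limit of the optimal step-size on sparse Erdős–Rényi graphs.

## 1. INTRODUCTION

The *alternating direction method of multipliers* (ADMM) is a standard tool for optimization problems whose data are spread over a network (Boyd et al. 2011). It converges for every positive step-size, but its speed depends strongly on that choice. Distributed averaging is the basic problem on which the influence of the network can be studied (Erseghe et al. 2011).

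Ghadimi et al. (2012, Theorem 5) showed that the optimal step-size for averaging on a $k$-regular graph is $(k^2-\lambda_{n-1}(A)^2)^{-1/2}$, where $\lambda_{n-1}(A)\ge0$ is the second largest adjacency eigenvalue. For other graphs they replaced $k$ by the average degree as a heuristic, and left the analysis open.

Later work has followed three lines. First, Teixeira et al. (2016) obtained closed-form parameters, including relaxation, when the local Hessians are proportional to the weighted degrees. On an irregular graph this requires reweighting the constraints or replacing the costs, which changes the iteration. França & Bento (2020) obtained exact parameters for a different formulation with costs on the edges. Second, Shi et al. (2014), Makhdoumi & Ozdaglar (2017) and Ma et al. (2019) proved rate bounds over classes of costs, which do not identify the best step-size for a given graph. Third, Iutzeler et al. (2016) expressed the exact rate as a spectral radius and optimized it for rings and centralized networks. To our knowledge, the original question has remained open. The obstacle is that the degree and adjacency matrices of a connected irregular graph do not commute.

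The aim of this paper is to give upper and lower bounds for each individual graph that match up to an additive error. For example, on trees and planar triangulations with maximum degree $o(n/\log^2n)$, the optimal convergence time is unbounded and we determine it to within an absolute constant.

Section 2 recalls the algorithm. Section 3 contains the main theorem and its proof. Section 4 treats sparse random graphs, where a different formula applies. Section 5 gives two exactly solvable examples, and Section 6 concludes.

## 2. THE ADMM METHOD

Let $\mathcal G(\mathcal V,\mathcal E)$ be a connected simple graph on $n$ vertices, with adjacency matrix $A$, degree vector $d$, degree matrix $D$ and average degree $\bar d$. Agent $i$ holds a value $y_i$, and the average solves

$$\text{minimize }\ \tfrac12\sum_i(x_i-y_i)^2\quad\text{subject to }\ x_i=z_{ij}=x_j,\quad \{i,j\}\in\mathcal E .$$

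With step-size $\rho>0$ and multipliers initialized so that $\mu_{ij}+\mu_{ji}=0$, ADMM reads

$$x_i^{t+1}=\frac{y_i+\sum_{j\sim i}(\rho z_{ij}^t-\mu_{ij}^t)}{1+\rho d_i},\qquad z_{ij}^{t+1}=\frac{x_i^{t+1}+x_j^{t+1}}2,\qquad \mu_{ij}^{t+1}=\mu_{ij}^t+\rho(x_i^{t+1}-z_{ij}^{t+1}).$$

Put $L=D-A$, $Q=D+A$ and $\Delta=I+\rho D$. As in Ghadimi et al. (2012), eliminating $z$ and $\mu$ gives

$$\begin{bmatrix}x^{t+1}\\x^t\end{bmatrix}=M\begin{bmatrix}x^{t}\\x^{t-1}\end{bmatrix},\qquad M=\begin{bmatrix}I+\rho\Delta^{-1}A&-\frac\rho2\Delta^{-1}Q\\ I&0\end{bmatrix}.$$

The *convergence factor* $\phi(\rho)$ is the largest modulus of an eigenvalue of $M$ other than $1$. Minimizing it is the same as minimizing the *convergence time*

$$T(\rho)=\frac{\phi(\rho)}{1-\phi(\rho)} .$$

The asymptotic number of iterations per factor $e$ of accuracy, $1/\log(1/\phi)$, lies between $T$ and $T+1$. We write $\rho^\star$ for any minimizer and $T^\star=T(\rho^\star)$.

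## 3. OPTIMAL CONVERGENCE RATE FOR CONSENSUS ON GENERAL GRAPHS

Complete graphs are covered by Teixeira et al. (2016), so we exclude them. Let $\sigma$ be the second largest eigenvalue of $D^{-1}A$. Then $n\ge3$ and $\sigma\ge0$, because $v^\top Av$ vanishes on vectors supported on two non-adjacent vertices. Define

$$\kappa=\sqrt{\frac{1+\sigma}{1-\sigma}},\qquad \beta=\frac1{\sqrt{1-\sigma^2}}=\frac{\kappa+\kappa^{-1}}2=\frac{\kappa}{1+\sigma}.$$

We measure irregularity by

$$\theta=\max_{\emptyset\ne X\subsetneq\mathcal V}\frac{\big|\sum_{i\in X}(d_i-\bar d)\big|}{|\partial X|},$$

where $\partial X$ is the set of edges leaving $X$.

Throughout, $r=\rho\bar d$ is the normalized step-size and

$$P(s)=r(s^2L+Q)-2\bar d\,sI .$$

A *root* is a zero of $\det P$. For $v\in\mathbb C^n$ we write $\ell=v^*Lv$, $q=v^*Qv$ and $h=2\bar d\|v\|^2$, so that

$$v^*P(s)v=r\ell s^2-hs+rq. \tag{1}$$

Note that $\mathbf 1^\top P(s)\mathbf 1=2n\bar d(r-s)$, and that $\kappa^2$ is the maximum of $q/\ell$ on the subspace $d^\perp$. We first relate the roots to $M$.

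**Lemma 1.** There are $2n-1$ roots, counted with multiplicity. The eigenvalues of $M$ are $1$ and the numbers $\lambda=s/(1+s)$, where $s$ is a root. Real roots are nonnegative. If $s$ is non-real and $P(s)v=0$ with $v\neq0$, then

$$|s|^2=\frac q\ell,\qquad |\lambda|^{-2}=1+|s|^{-2}+\frac h{rq}. \tag{2}$$

In particular $\phi<1$, and $T\ge s$ for every real root $s$.

**Proof.** In an orthonormal eigenbasis of $L$, one diagonal entry of $P$ has degree one, the other diagonal entries have degree two, and the remaining entries are constant. So $\det P$ has degree $2n-1$. Also $P(s)\succ0$ for $s<0$. The eigenvalues of $M$ now follow from

$$\lambda^2\Delta-\lambda(\Delta+\rho A)+\frac\rho2Q=\frac{(1-\lambda)^2}{2\bar d}P\Big(\frac\lambda{1-\lambda}\Big).$$

A non-real $s$ and its conjugate are the zeros of (1). Hence $|s|^2=q/\ell$ and $2\operatorname{Re}(1/s)=h/(rq)$, which gives (2). ■

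We state the main result now and prove it after a sequence of lemmas.

**Theorem 2.** Let $\mathcal G$ be any connected non-complete graph.

(i) The step-size

$$\rho^\circ=\frac1{\bar d}\Big(\frac1{\sqrt{1-\sigma^2}}+\theta\Big)$$

satisfies $T(\rho^\circ)\le\kappa+8\theta(2+\theta)$.

(ii) Every step-size satisfies $T(\rho)\ge\kappa/(1+\sigma)-2\theta-1/n$.

(iii) For each $\sigma_0\in(0,1)$ there is a constant $C$, depending only on $\sigma_0$, such that $\sigma\ge\sigma_0$ implies

$$\Big|\bar d\rho^\star-\frac1{\sqrt{1-\sigma^2}}\Big|\le C\eta,\qquad |T^\star-\kappa|\le C\eta .$$

Here $\eta=\theta(\theta+1)$ if $\kappa\ge C(1+\theta)\log n$, and $\eta=\theta(\theta+\log n)$ otherwise.

For a $k$-regular graph, $\theta=0$ and $\sigma=\lambda_{n-1}(A)/k$. The errors in (iii) then vanish, and we recover the formula of Ghadimi et al. (2012).

The quantity $\theta$ enters only through the next lemma, so any upper bound on it may be used in its place. The proof is the level-set argument behind Cheeger's inequality (Chung 1997).

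**Lemma 3.** Every $v\in\mathbb C^n$ satisfies $|\ell+q-h|\le2\theta\sqrt{\ell q}$.

**Proof.** With $X_u=\{i:|v_i|^2>u\}$,

$$\frac{\ell+q-h}2=\sum_i(d_i-\bar d)|v_i|^2=\int_0^\infty\sum_{i\in X_u}(d_i-\bar d)\,du .$$

The modulus of the last expression is at most

$$\theta\int_0^\infty|\partial X_u|\,du=\theta\sum_{\{i,j\}\in\mathcal E}\big||v_i|^2-|v_j|^2\big|\le\theta\sum_{\{i,j\}\in\mathcal E}|v_i-v_j||v_i+v_j|\le\theta\sqrt{\ell q}.\qquad■$$

The next two lemmas locate the real roots.

**Lemma 4.** Let $s_0>0$. If $P(s_0)$ is positive semidefinite, or has at least two nonpositive eigenvalues, then $T\ge s_0$.

**Proof.** For large real $s$, the form $P(s)$ is negative on $\mathbf 1$ and positive definite on $d^\perp$. It then has one negative and $n-1$ positive eigenvalues. So its smallest or second smallest eigenvalue vanishes at some $s\ge s_0$. ■

For fixed $s_0$, the matrix $P(s_0)$ is negative definite for small $r$ and positive definite for large $r$. Thus $T\to\infty$ as $\rho\to0$ or $\rho\to\infty$, and $\rho^\star$ exists by continuity.

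**Lemma 5.**

(a) If $r\ge1+\theta$, then $P(r-\theta)\succeq0$ and $T\ge r-\theta$.

(b) If $r\le\beta-\theta$, then $T\ge\kappa+(\beta-\theta-r)$.

(c) If $r=\beta+\theta$, then every real root is at most $\kappa+\theta$.

**Proof.** (a) For $s=r-\theta\ge1$, Lemma 3 gives

$$v^*P(s)v\ge\theta(s\sqrt\ell-\sqrt q)^2+(s^3-s)\ell\ge0 .$$

Now apply Lemma 4.

(b) Let $s=\kappa(\beta-\theta)/r$. Since $r\le\kappa$, we have $s\ge\kappa+(\beta-\theta-r)$. Let $u\in d^\perp$ attain $q/\ell=\kappa^2$. As $Q\mathbf 1=2d$, every $v\in\operatorname{span}(\mathbf 1,u)$ with $\ell=1$ has $\omega:=\sqrt q\ge\kappa$. By Lemma 3,

$$v^*P(s)v\le r(s^2+\omega^2)-s(1+\omega^2-2\theta\omega).$$

At $\omega=\kappa$ the right side equals $r(\kappa^2-s^2)\le0$. For $\omega\ge\kappa$ its derivative is $2(r-s)\omega+2\theta s\le2s(r-\kappa+\theta)\le0$. So $P(s)$ is nonpositive on a plane, and Lemma 4 applies.

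(c) Let $s>\kappa+\theta\ge r$. Then $P(s)$ is negative on $\mathbf 1$. For $v\in d^\perp$ with $\ell=1$ we have $q\le\kappa^2$, so

$$v^*P(s)v\ge r(s^2+\kappa^2)-s(1+\kappa^2+2\theta\kappa)=r(s-\kappa)^2>0 .$$

Hence $P(s)$ is nonsingular. ■

The null vector of a non-real root need not lie in $d^\perp$. We handle this by restricting $P$ to a plane.

**Lemma 6.** If $r=\beta+\theta$, then every non-real root satisfies $|s|\le\kappa+\theta$.

**Proof.** Let $P(s)v=0$ with $v\ne0$. Then $v$ is not a multiple of $\mathbf 1$. Choose a basis $\mathbf 1/\sqrt{2n\bar d},\,u$ of $\operatorname{span}(\mathbf 1,v)$ with $u\in d^\perp$ and $u^*Lu=1$. Put $\omega^2=u^*Qu\le\kappa^2$. In this basis the restriction of the form $P(\xi)$ has determinant

$$(r-\xi)(r\xi^2-2\bar d\|u\|^2\xi+r\omega^2)-\gamma\xi^2$$

for some $\gamma\ge0$. This real cubic vanishes at $s$ and $\bar s$, and the product of its zeros is $r\omega^2$. It is nonnegative at $\xi=\beta$ by Lemma 5(a), and tends to $-\infty$ as $\xi\to\infty$. Its third zero is therefore at least $\beta$. Since $\beta\ge\kappa/2$,

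$$|s|^2\le\kappa^2(\beta+\theta)/\beta\le\kappa^2+2\kappa\theta.\qquad■$$

Lemma 5 bounds $T$ from below only to within a factor $1+\sigma$. To close this gap we must prove that a slow oscillating mode exists, although $M$ is non-normal and its eigenvalues may be clustered. We use a result of Kahan (1975), and include a proof of the form we need.

**Lemma 7.** Let $Y_0$ be a Hermitian $m\times m$ matrix and $\|Y-Y_0\|\le\epsilon$. Then $Y$ has an eigenvalue with real part at least $\lambda_{\max}(Y_0)-\epsilon(1+\lceil\log_2m\rceil)$.

**Proof.** Choose an orthonormal basis in which $Y$ is upper triangular, and write $Y=Y_1+iY_2$ with $Y_1,Y_2$ Hermitian. Then $\|Y_1-Y_0\|\le\epsilon$ and $\|Y_2\|\le\epsilon$, and $Y_1$ agrees with $iY_2$ above the diagonal.

Repeatedly halving the index set splits the off-diagonal part of $Y_1$ into $\lceil\log_2m\rceil$ matrices. Each is a direct sum of blocks $\left[\begin{smallmatrix}0&iB\\-iB^*&0\end{smallmatrix}\right]$ with $B$ a submatrix of $Y_2$, so each has norm at most $\epsilon$. The diagonal of $Y_1$ consists of the real parts of the eigenvalues of $Y$, and the claim follows. ■

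In the rest of this section, constants in $O(\cdot)$ depend only on $\sigma_0$, and

$$\eta_1=\theta(1+\theta+\kappa^{-1}\log n).$$

**Lemma 8.** There is $c=c(\sigma_0)>0$ with the following property. If $\sigma\ge\sigma_0$, $\theta(\theta+\log n)\le c\kappa$ and $r\ge\beta-\theta$, then either

$$T>1\quad\text{and}\quad T+T^{-1}\ge2(r-\theta), \tag{3}$$

or

$$\phi^{-2}\le(1+\kappa^{-1})^2+(1+\kappa^{-2})(r^{-1}-\beta^{-1})+O(\eta_1/\kappa^2). \tag{4}$$

**Proof.** We have $\theta\le c\kappa\le2c\beta$ and $\beta\ge(1-\sigma_0^2)^{-1/2}>1$. For small $c$, therefore, $r\ge\kappa/4$, $\theta/r\le4c$, and $r-1$ is bounded below by a positive constant.

*Step 1: linearization.* Let the columns of $U$ be a real basis of $d^\perp$ with $U^\top LU=I$ and $U^\top QU=W^2$, where $W\succeq0$ is diagonal. Then $\|W\|=\kappa$. Put $V=[\mathbf 1/\sqrt{2n\bar d},\ U]$ and write

$$V^\top(L+Q-2\bar dI)V=\begin{bmatrix}0&f^\top\\f&F\end{bmatrix}.$$

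Lemma 3 gives $|2\xi f^\top u+u^\top Fu|\le2\theta\|u\|(\xi^2+\|Wu\|^2)^{1/2}$ for all real $\xi$ and $u$. Taking $\xi=0$ and $\xi\to\infty$ yields $\|F\|\le2\theta\kappa$ and $\|f\|\le\theta$. With $G=I+W^2-F$,

$$V^\top P(s)V=\begin{bmatrix}r-s&sf^\top\\ sf&rs^2I-sG+rW^2\end{bmatrix}.$$

The Schur complement of the entry $r-s$ is $rs\,S(s)$, where

$$S(s)=sI+\frac{W^2}s-\frac{G-ff^\top}r+\frac{ff^\top}{s-r}.$$

Define

$$N_1=\begin{bmatrix}(G-ff^\top)/r&-W\\W&0\end{bmatrix},\qquad b=\begin{bmatrix}f\\0\end{bmatrix},\qquad Z=\begin{bmatrix}r&-b^\top\\b&N_1\end{bmatrix}.$$

Eliminating the first and last blocks gives $\det(sI-Z)=(s-r)s^{n-1}\det S(s)$. So the eigenvalues of $Z$ are exactly the roots.

*Step 2: removing the root near $r$.* Let $N_0$ be $N_1$ with $F$ and $f$ replaced by zero. Then $\|N_0\|=O(\kappa)$ and $\|N_1-N_0\|=O(\theta)$. Up to a permutation, $N_0$ is a direct sum of $2\times2$ blocks with trace $(1+\omega^2)/r$ and determinant $\omega^2$, one for each diagonal entry $\omega$ of $W$. The blocks of $rI-N_0$ have determinant $r^2-1$ and entries $O(r)$. Thus $\|(rI-N_0)^{-1}\|=O(1/r)$, and for small $c$ this bound survives perturbations of norm $O(\theta)$.

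It follows that $|b^\top(\xi I-N_1)^{-1}b|=O(\theta^2/r)\le\theta$ for $|\xi-r|\le\theta$. Hence $\xi-r+b^\top(\xi I-N_1)^{-1}b$ vanishes at some real $\xi$ in this interval. With $p=(\xi I-N_1)^{-1}b$,

$$\begin{bmatrix}1&0\\-p&I\end{bmatrix}Z\begin{bmatrix}1&0\\p&I\end{bmatrix}=\begin{bmatrix}\xi&-b^\top\\0&N\end{bmatrix},\qquad N=N_1+pb^\top .$$

Since $\|p\|=O(\theta/r)$, we obtain

$$\|N-N_0\|=O(\theta),\qquad\|N\|=O(\kappa),\qquad\|(N-rI)^{-1}\|=O(1/r). \tag{5}$$

*Step 3: a nearly Hermitian function of $N$.* Let

$$g(s)=\frac{rs^2-s}{s-r}.$$

By the Cayley–Hamilton theorem applied to each block, $g(N_0)=\operatorname{diag}(W^2,W^2)$. This matrix is Hermitian, with largest eigenvalue $\kappa^2$.

On passing from $N_0$ to $N$, the numerator, of norm $O(r\kappa^2)$, changes by $O(r\kappa\theta)$. The inverse of the denominator, of norm $O(1/r)$, changes by $O(\theta/r^2)$. So $\|g(N)-g(N_0)\|=O(\kappa\theta)$. By Lemma 7 and (5), some root $s$ satisfies

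$$\operatorname{Re}g(s)\ge\kappa^2-O(\kappa\theta\log n),\qquad|s|=O(\kappa),\qquad|s-r|^{-1}=O(1/r). \tag{6}$$

For small $c$, this gives $\operatorname{Re}g(s)>1$.

*Step 4: the case of non-real $s$.* Take a null vector with $\ell=1$. Then $q=|s|^2$ and $h=1+|s|^2-e$, where $|e|\le2\theta|s|$. The vanishing of (1) reads $g(s)=|s|^2-se/(s-r)$. So (6) gives

$$|s|^2\ge\kappa^2-O(\kappa\theta\log n)\ge\kappa^2/4 .$$

By (2) and Lemma 3,

$$\phi^{-2}\le(1+|s|^{-2})(1+r^{-1})+\frac{2\theta}{r|s|}\le(1+\kappa^{-2})(1+r^{-1})+O(\eta_1/\kappa^2).$$

This is (4), because $(1+\kappa^{-2})(1+\beta^{-1})=(1+\kappa^{-1})^2$.

*Step 5: the case of real $s$.* If $s<r$, then $g(s)>1$ would give $r(s^2+1)<2s$, which is impossible since $r>1$. So the largest real root $\zeta$ exceeds $r$.

For $\xi>\zeta$ the matrix $S(\xi)$ is nonsingular, and it is positive definite for large $\xi$. It is therefore positive definite for all $\xi>\zeta$. Let $u$ be a real unit null vector of $S(\zeta)$ and $\omega=\|Wu\|$. Then $0\le u^\top S'(\zeta)u\le1-\omega^2/\zeta^2$, so $\omega\le\zeta$. Dropping the nonnegative terms containing $f$ from $u^\top S(\zeta)u=0$, and using $|u^\top Fu|\le2\theta\omega$, gives

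$$r\zeta-1\le(1-r/\zeta)\omega^2+2\theta\omega\le\zeta^2-r\zeta+2\theta\zeta .$$

Thus $\zeta+\zeta^{-1}\ge2(r-\theta)$. Since $T\ge\zeta>1$, (3) follows. ■

**Proof of Theorem 2.** (i) Let $r=\beta+\theta$, $\delta=2\theta(2+\theta)$ and $K=\kappa+2\delta$. We must show that $T\le K+2\delta$. Real roots are covered by Lemma 5(c).

For a non-real root, Lemma 6 gives $\tau:=1/|s|=K^{-1}+u$ with $u\ge0$. Put $B=(K+K^{-1})/2$ and $R=B+\theta\ge r$. By (2), Lemma 3 and $u^2-2\theta u/R\ge-\theta^2/R^2$,

$$|\lambda|^{-2}-1\ge\tau^2+\frac{1+\tau^2-2\theta\tau}R\ge K^{-2}+\frac{1+K^{-2}-2\theta/K-\theta^2/R}R .$$

We have $1+K^{-2}=2B/K$, $R\ge K/2$ and $B/R\ge1-2\theta/K$. So the last fraction is at least

$$\frac2K\Big(1-\frac{2\theta}K\Big)\Big(1-\frac{2\theta+2\theta^2}K\Big)\ge\frac2K\Big(1-\frac\delta K\Big)\ge\frac2{K+2\delta},$$

where we used $K\ge2\delta$. Hence $|\lambda|^{-1}\ge1+1/(K+2\delta)$, as required.

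(ii) If $\beta-2\theta\ge1$, then Lemma 5(b) for $r\le\beta-\theta$, and Lemma 5(a) for larger $r$, give $T\ge\beta-2\theta$. Otherwise use $\operatorname{tr}M=n$. It gives $\phi\ge(n-1)/(2n-1)$, that is, $T\ge1-1/n$.

(iii) Let $r=\bar d\rho^\star$. By (i),

$$T^\star\le\kappa+O(\theta+\theta^2). \tag{7}$$

Suppose first that $\theta(\theta+\log n)\le c\kappa$, so that $\eta_1\le2c\kappa$. We claim that $T^\star\ge\kappa-O(\eta_1)$ and $|r-\beta|=O(\eta_1)$. If $r\le\beta-\theta$, both claims follow from Lemma 5(b) and (7). Otherwise Lemma 8 applies.

Under (3), we have $T^\star+1/T^\star\ge\kappa+1/\kappa-4\theta$, that is,

$$(\kappa-T^\star)\big(1-1/(\kappa T^\star)\big)\le4\theta .$$

The second factor is at least $1-1/\kappa$, so $T^\star\ge\kappa-O(\theta)$. Also, (3) and (7) give $r\le\beta+O(\theta+\theta^2)$.

Under (4), the bound $r^{-1}-\beta^{-1}\le O(\theta/\kappa^2)$ gives

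$$1/T^\star=\phi^{-1}-1\le\kappa^{-1}+O(\eta_1/\kappa^2).$$

So $T^\star\ge\kappa-O(\eta_1)$. Moreover, (7) gives $\phi^{-2}\ge(1+\kappa^{-1})^2-O(\eta_1/\kappa^2)$. Comparing with (4) yields $\beta^{-1}-r^{-1}\le O(\eta_1/\kappa^2)$. For small $c$ this implies $r\le\beta+O(\eta_1)$.

This proves the claim. It implies (iii), because $\eta_1\le2\theta(\theta+\log n)$ always, and $\eta_1\le\theta(2+\theta)$ when $\kappa\ge\log n$.

Suppose finally that $\theta(\theta+\log n)>c\kappa$. By (7) and Lemma 5(a), the positive numbers $T^\star$, $\kappa$, $r$ and $\beta$ are all $O(\kappa+\theta+\theta^2)$. Here $\kappa<\theta(\theta+\log n)/c$. If also $\kappa\ge(2/c)(1+\theta)\log n$, then $\kappa<2\theta^2/c$. So (iii) holds in this case too. ■

We next identify graphs for which the error is a constant. A graph is *balanced* if no subgraph has larger average degree than the graph itself.

**Corollary 9.** On every connected non-complete balanced graph, the step-size $(\beta+1)/\bar d$ gives $T\le\kappa+24$. Moreover, there is an absolute constant $C$ such that $\kappa\ge C\log n$ implies

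$$|\bar d\rho^\star-\beta|\le C,\qquad|T^\star-\kappa|\le C .$$

**Proof.** If $X$ spans $e(X)$ edges, then $\sum_{i\in X}(d_i-\bar d)=2e(X)-\bar d|X|+|\partial X|\le|\partial X|$. The complement of $X$ gives the bound with the opposite sign. So $\theta\le1$, and Theorem 2 applies with $1$ in place of $\theta$ and with $\sigma_0=1/2$. ■

Trees and planar triangulations are balanced, since their subgraphs on $j\ge3$ vertices have at most $j-1$ and $3j-6$ edges, respectively, with equality for the whole graph. Rectangular grids also have $\theta\le1$, as one sees by applying the bound for paths along each grid line.

The smallest nonzero Laplacian eigenvalue of a connected planar graph is at most $8d_{\max}/n$ (Spielman & Teng 2007), so $\kappa^2\ge n/(8d_{\max})$. Thus the constant-error conclusion holds for all large trees and triangulations with $d_{\max}=o(n/\log^2n)$.

## 4. OPTIMAL STEP-SIZE ON ERDŐS–RÉNYI GRAPHS

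Ghadimi et al. (2012) tested the heuristic $\rho_h=(\bar d^2-\lambda_{n-1}(A)^2)^{-1/2}$ on random graphs with edge probability $p=a\log n/n$. There $\kappa\to1$ while $\theta$ does not tend to zero, so Theorem 2 does not give the limit. The following result does.

**Theorem 10.** Fix $a>1$, and let $\nu\in(0,1)$ solve $1-\nu+\nu\log\nu=1/a$. Then, in probability,

$$\bar d\rho^\star\to\chi\quad\text{and}\quad T^\star\to\chi,\qquad\text{where }\ \chi=\sqrt{(2-\nu)/\nu}.$$

In contrast, $T(\rho_h)\ge(1+\sqrt{1-\nu^2})/\nu-o(1)$ with probability tending to one.

**Proof.** Let $J=\mathbf 1\mathbf 1^\top/n$ and $H(u)=1-u+u\log u$. With probability tending to one, the graph is connected and the following hold.

- $\|A-\mathbb EA\|=O(\sqrt{np})$ (Lei & Rinaldo 2015, Theorem 5.2). Hence $\bar d\sim np$ and $\|A-\bar dJ\|=o(\bar d)$.
- All ratios $d_i/\bar d$ lie within $o(1)$ of $[\nu,1/\nu]$. This follows from the Chernoff tail bound $n^{-aH(u)+o(1)}$ at level $unp$, a union bound, and $H(1/\nu)\ge H(\nu)=1/a$.
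- The three smallest ratios tend to $\nu$. Indeed, for $\nu<u<1$ the expected number of vertices of degree $\lfloor unp\rfloor$ is $n^{1-aH(u)+o(1)}\to\infty$, and then the number itself tends to infinity in probability (Bollobás 2001, Theorem 3.1).

Since $D\mathbf 1=A\mathbf 1$, we also have $\|(D-\bar dI)J\|=o(\bar d)$. Let $\delta_1\le\dots\le\delta_{n-1}$ be the eigenvalues of the compression of $D/\bar d$ to $\mathbf 1^\perp$. By interlacing, they lie within $o(1)$ of $[\nu,1/\nu]$, and $\delta_1,\delta_2\to\nu$. In a suitable orthonormal basis starting with $\mathbf 1/\sqrt n$,

$$P(s)/\bar d=\operatorname{diag}\Big(2(r-s),\ \big(r\delta_j(s^2+1)-2s\big)_j\Big)+E, \tag{8}$$

where $\|E\|\le o(1)\,r(1+|s|^2)$ uniformly in $r$ and $s$.

*Lower bounds.* For $r_0<1/\nu$, let $\zeta(r_0)>1$ solve $\zeta+\zeta^{-1}=2/(r_0\nu)$. This function is continuous and strictly decreasing. Also $1<\chi<1/\nu$ and $\zeta(\chi)=\chi$.

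For fixed $s\in(1,\zeta(r_0))$ and $r=r_0$, the matrix (8) has at least two negative eigenvalues. Since $P(s)$ increases with $r$, Lemma 4 gives

$$T\ge\zeta(r_0)-o(1)\quad\text{uniformly for }r\le r_0. \tag{9}$$

Similarly, (8) is positive definite at $r=\chi+\epsilon$, $s=\chi+\epsilon/2$. So $T\ge\chi+\epsilon/2$ for all $r\ge\chi+\epsilon$.

*Upper bound at $r=\chi$.* For all real $s\ge\chi+\epsilon$, the form $P(s)$ is negative on $\mathbf 1$ and, by (8), positive definite on $\mathbf 1^\perp$. So real roots are at most $\chi+o(1)$.

For a non-real root, (1) has negative discriminant, so $|s|<2rq/h\le2rd_{\max}/\bar d$ is bounded. Some diagonal entry in (8) must then be $o(1)$. Thus $s$ is within $o(1)$ of $\chi$, or of a solution of $\chi\delta(\xi^2+1)=2\xi$ with $\delta\in[\nu,1/\nu]$. Real solutions lie in $(0,\chi]$. Non-real solutions satisfy

$$|1+1/\xi|^2=2+\frac2{\chi\delta}\ge2+\frac{2\nu}\chi\ge(1+1/\chi)^2,$$

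where the last inequality is equivalent to $\chi\nu\le1$. Hence $T\le\chi+o(1)$ at $r=\chi$.

These bounds force $\bar d\rho^\star\to\chi$, and then (9) gives $T^\star\to\chi$. Finally, $\lambda_{n-1}(A)=o(\bar d)$ implies $\bar d\rho_h\to1$, so (9) gives $T(\rho_h)\ge\zeta(1)-o(1)$. ■

The experiments of Ghadimi et al. (2012) use $a=1.3$ and $a=1.7$. The limiting optimal times are then about $5.65$ and $3.67$, while the lower bounds for the heuristic are about $32.9$ and $14.4$.

## 5. EXAMPLES

The two examples below show that corrections for irregularity are needed, both in the step-size and in the convergence time.

### 5.1 Stars

A star with $m\ge2$ leaves has $\sigma=0$ and $\theta=\bar d-1$, so $\rho^\circ=1$. At $\rho=1$, $\det P$ is a multiple of $s(s-1)^{2m}$, and $T=1$.

For $\rho>1$, Lemma 5(a) gives $T>1$. For $\rho<1$, the difference of two leaf indicators is a null vector when $\rho(s^2+1)=2s$, and this equation has a solution $s>1$. So $\rho^\circ$, including the term $\theta$, is exactly optimal.

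### 5.2 Fast convergence with a vanishing spectral gap

For odd $m$, take $2m$ layers of sizes $n_i=n_{2m+1-i}=\lceil i/2\rceil$, $1\le i\le m$, and join consecutive layers completely. This unweighted graph imitates the subtree penalties of Zhang, Kleijn and Heusdens, described in Sinha & de Sturler (2026). The centered layer index is a test vector showing that $\kappa$ grows at least linearly in $m$.

At $\rho=1$, with $w=2\lambda-1$, the eigenvalue equation is

$$\big(w^2(D+I)-2wA+D-I\big)v=0 .$$

Put $n_0=0$, so that $n_{i+1}-n_{i-1}=1$ for $i\le m$. On vectors that are constant on layers, the equation becomes

$$n_{i+1}w(wv_i-v_{i+1})=n_{i-1}(wv_{i-1}-v_i),\qquad i\le m,$$

together with its mirror image. For $w\neq0$ this forces $v_{i+1}=wv_i$ for $i\le m$, and $v_m=wv_{m+1}$. So $w\in\{0,\pm1\}$.

On vectors summing to zero in each layer, $Av=0$ and $w^2=-(d_i-1)/(d_i+1)$ for some vertex $i$. Hence $\phi\le1/\sqrt2$ and $T^\star\le1+\sqrt2$ for every $m$. No lower bound that grows with $\kappa$ alone can therefore hold for all graphs.

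## 6. CONCLUSIONS AND FUTURE WORK

We extended the optimal step-size rule for ADMM-based averaging from regular graphs to all connected graphs, with additive errors governed by the irregularity $\theta$. We also found the exact limit on sparse Erdős–Rényi graphs.

For $\sigma$ bounded away from zero, Theorem 2 is asymptotically exact whenever $\theta(\theta+\log n)=o(\kappa)$. It does not determine the optimum when $\theta^2$ is comparable to $\kappa$ or larger, and we do not know whether the logarithm can always be removed. Both questions remain open, as does the joint choice of step-size and relaxation.
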